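# Test-Time Adaptation without Labels: Sharp Separations of the Maximin and Minimax Threat Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether classifying an adversarially perturbed batch (the maximin threat model) is easier than learning a robust model from the same batch (the semi-supervised minimax threat model). The paper *Test-Time Adaptation and Adversarial Robustness* states such a separation for Gaussian data and one test point. We show that this statement fails against the attacker it specifies, and we prove a white-box separation for every $\ell_\infty$ radius $\epsilon\in(0,1)$. On a suitable set of means, our maximin defender uses *no labels*, while every minimax defender stays near chance with a number of labels that can be *linear in the dimension*. This order is optimal. For $\epsilon>1/\sqrt2$ the separation survives unlimited unlabeled data, and this threshold is sharp. When the class mean has a known positive lower bound in each coordinate, we determine the exact critical radii of the classic, semi-supervised and maximin threat models. All three are different.

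## 1 Introduction

A test-time adaptation algorithm sees the inputs it must classify before it commits to a model, so the attacker has to move first. Anonymous (2020), which we call the source paper, formalized this as a maximin game. It compared that game with a minimax game in which the defender receives the same perturbed batch but is then attacked on a fresh point. Both defenders hold the same data, so the comparison isolates one question: *does moving second help?*

Theorem 1 of the source paper answers yes for a Gaussian mixture in $\mathbb R^d$ with noise variance $\sigma^2=\sqrt{dn_0}$. It considers one test point and $2Kn_0\le n\le\epsilon^2\sigma^2/(16\log d)$ labels, with $K$ a large constant. It asserts minimax error at least $\frac12(1-1/d)$ and maximin error at most $e^{-cK}$. These two assertions are incompatible (Proposition 1). Chen et al. (2021) later stated a separation from the classic inductive model, whose learner does not receive the batch.

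We prove a separation from the stronger, semi-supervised learner, and go beyond the original claim in three ways.

* **Labels.** The range of $n$ starts at $0$ and can extend to $\Omega(d)$. The hypotheses of the source paper force $2Kn_0\le n=O(d/\log^2d)$.
* **Unlabeled data.** For $\epsilon>1/\sqrt2$, the minimax defender fails however large its batch is.
* **Exact thresholds.** On a natural family of means, we find the critical radius of each of the three games.

We use a batch of test points and a restricted set of means. Proposition 1 shows that the first change is necessary, and that the second is necessary in the original range of $n$.

Section 2 gives the data model and Section 3 the games. Section 4 states the results, and Section 5 lists open problems. Related work and proofs are in the appendices.

## 2 Preliminaries

We use the Gaussian model of Schmidt et al. (2018) and Carmon et al. (2019), with the parameters of the source paper. Under $P_\mu$, the label $y$ is uniform on $\{\pm1\}$ and $x=y(\mu+\sigma g)$, where $g\sim\mathcal N(0,I_d)$ is independent of $y$. We set
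$$\mu\in\mathbb S:=\{\mu:\|\mu\|_2^2=d\},\qquad \sigma^2=\sqrt{dn_0},\qquad \rho:=d/\sigma^2=\sqrt{d/n_0}.$$
The parameter $n_0\ge1$ may depend on $d$. Thus $\rho\le\sigma^2$ and $\rho^2\le d\le\sigma^4$. An attack moves each point by at most $\epsilon\in(0,1)$ in $\ell_\infty$.

We write $\Phi$ for the standard normal distribution function, $Q=1-\Phi$, and $\mathbf 1$ for the all-ones vector. Inequalities and positive parts of vectors and matrices are entrywise.

## 3 Threat models

**Definition 1.** The defender $\Gamma$ knows $\sigma$ and a set $\mathcal M\subseteq\mathbb S$ containing $\mu$. Nature draws $D\sim P_\mu^n$ and $V\sim P_\mu^m$. The attacker sees $\mu,\Gamma,D,V$ and perturbs the features of $V$ into $U=(x_1',\dots,x_m')$. The defender receives $D$ and $U$.

* **Maximin.** The defender labels $U$. The loss is the fraction of wrong labels.
* **Semi-supervised minimax.** The defender outputs a model. The attacker, who now also sees this model, perturbs a fresh point from $P_\mu$. The loss is the error on that point.
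* **Classic minimax.** This is the previous game with $m=0$.

The values $R_{\rm mm}(n,m)$, $R_{\rm ss}(n,m)$ and $R_{\rm cl}(n)$ are the infimum over defenders of the worst expected loss over $\mu\in\mathcal M$ and attackers.

Any pretraining is absorbed into $\Gamma$. Our lower bounds allow the defender private randomness. Our defenders are deterministic, so they rely on no secrets.

## 4 Separating Maximin and Minimax

### 4.1 Valuation of the games

**Proposition 1 (Two obstructions).**

1. *For every $\mathcal M$, we have $R_{\rm ss}(n,1)\le R_{\rm cl}(n)\le2R_{\rm mm}(n,1)$.*
2. *Fix $\epsilon$. If $\mathcal M=\mathbb S$ and $n\le\epsilon^2\sigma^2/(16\log d)$, then $R_{\rm mm}(n,m)\ge\frac12-o(1)$ as $d\to\infty$, uniformly in $m$.*

Part 1 contradicts Theorem 1 of the source paper for large $K$, whether or not the attacker knows $\mu$. The gap is in Lemma 2 of that paper. It applies Hoeffding's inequality on held-out training data to classifiers built from the perturbed point. But the attacker sees the held-out data, so those classifiers can depend on it.

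### 4.2 Provable separation

**Theorem 1 (Separation at every radius).** *Fix $\epsilon\in(0,1)$ and $\delta\in(0,\frac12)$. There are $c,C>0$ such that, whenever $\rho\ge C$, some $\mathcal M\subseteq\mathbb S$ and some $m\le C\sigma^2/\log\rho$ satisfy:*

1. *$R_{\rm ss}(n,m)\ge\frac12-\rho^{-3}$ for all $0\le n\le c\sigma^2/\log\rho$.*
2. *$R_{\rm mm}(0,m)\le\delta$.*

*If $\epsilon\le1/\sqrt2$, one can take $c=c_0\delta\epsilon^2$ with $c_0$ absolute. If $\epsilon>1/\sqrt2$, then $c$ does not depend on $\delta$, and part 1 holds for every batch size.*

For fixed $n_0$ and large $d$, the bound in part 1 exceeds $\frac12(1-1/d)$, and the label range has the order $\sqrt d/\log d$ claimed in the source paper. For fixed $\rho\ge C$, the range is $0\le n\le c'd$.

The theorem rests on an exact analysis of the family
$$\mathcal M_b=\{\mu\in\mathbb S:\mu\ge b\mathbf 1\},\qquad 0<b<1.$$
Every feature is known to be positively correlated with the label, but the defender does not know which features are strong. Define
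$$\epsilon_{\rm cl}=b\quad<\quad\epsilon_{\rm ss}=\sqrt{\frac{1+b^2}{2}}\quad<\quad\epsilon_{\rm mm}=\frac{b+\sqrt{2-b^2}}{2}.$$
The second inequality holds because $\epsilon_{\rm mm}^2=(1+b\sqrt{2-b^2})/2$. For $b=\frac12$, the radii are about $0.5$, $0.791$ and $0.911$.

**Theorem 2 (Three critical radii).** *Fix $b,\epsilon\in(0,1)$ and let $\mathcal M=\mathcal M_b$. There are $c,C>0$ such that the following hold for $\rho\ge C$.*

1. ***Classic minimax.*** *If $\epsilon<\epsilon_{\rm cl}$, then $R_{\rm cl}(0)\le e^{-c\rho}$. If $\epsilon>\epsilon_{\rm cl}$, then $R_{\rm cl}(n)\ge\frac12-\rho^{-3}$ for $n\le c\sigma^2/\log\rho$.*

2. ***Semi-supervised minimax.*** *If $\epsilon<\epsilon_{\rm ss}$, then $R_{\rm ss}(0,m)\le C(\sigma^2/m+e^{-c\rho})$. If $\epsilon>\epsilon_{\rm ss}$, then $R_{\rm ss}(n,m)\ge\frac12-\rho^{-3}$ for $n\le c\sigma^2/\log\rho$ and all $m$.*

3. ***Maximin.*** *If $\epsilon<\epsilon_{\rm mm}$, then*
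$$R_{\rm mm}(0,m)\le C\min\Big\{\frac{\sigma^2}{m\log\rho}+e^{-c\sqrt\rho},\ \frac{\sigma^2}{m}+e^{-c\rho}\Big\},$$
*and a polynomial-time defender that does not know $\epsilon$ has error at most $C(\sigma^2/m+1/\rho)^{1/2}$. If $\epsilon>\epsilon_{\rm mm}$ and $n\le c\sigma^2/\log d$, then $R_{\rm mm}(n,m)\ge\frac12-o(1)$ as $d\to\infty$, uniformly in $m$.*

**Why moving second helps.** Suppose each coordinate of $\mu$ is either $b$ or close to $b+2\epsilon$. The attacker can move both values to their midpoint. This hides which features are strong, but leaves the label evident. It can instead subtract the average coordinate. This hides the label of an isolated point, but many such points together expose the strong features. A minimax attacker uses the first attack on the batch and the second on the fresh point. A maximin attacker must serve both purposes with one budget per point.

**Efficiency.** Theorem 1 also holds with a polynomial-time defender, at a cost of a factor $O(\delta^{-1}\log\rho)$. This factor multiplies $m$ when $\epsilon>1/\sqrt2$, and divides the label range otherwise. For fixed $\rho$, the range remains linear in $d$.

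### 4.3 Limits of the separation

**Proposition 2.** *The following hold for large $\rho$, with constants depending only on $\epsilon$ and, in part 3, on $b$.*

1. *For every $\mathcal M$, we have $R_{\rm cl}(n)\le C(\sigma^2/n+e^{-c\rho})$.*
2. *For every $\mathcal M$ and $\epsilon<1/\sqrt2$, we have $R_{\rm ss}(n,m)\le C\big(R_{\rm mm}(n,m)+\sigma^2/m+e^{-c\rho}\big)$.*
3. *For $\mathcal M_b$, $\epsilon>\epsilon_{\rm ss}$ and $n\le c\sigma^2/\log d$, we have $R_{\rm mm}(n,m)\ge c\min\{1,\sigma^2/(m\log d)\}$.*

By part 1, our label range is optimal up to a factor $O(\log\rho)$, which is constant in the linear regime. By part 2, no set of means gives a separation with unlimited unlabeled data below $1/\sqrt2$. By part 3, the term $\sigma^2/(m\log\rho)$ in Theorem 2 has the optimal order when $n_0$ is fixed and $\epsilon_{\rm ss}<\epsilon<\epsilon_{\rm mm}$.

## 5 Future directions

* *Is the logarithmic gain available efficiently?* Our defender with the optimal batch size searches over labelings.
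* *Is there a simpler family for small radii?* For $\epsilon\le1/\sqrt2$, our set of means is built by repeating and padding coordinates, and it depends on $\epsilon$ and $\delta$.
* *What happens at the critical radii?* Theorem 2 does not treat the three boundary cases.

## A Related work

**Transductive robustness.** The threat models and the separation question come from the source paper, and Chen et al. (2021) develop them further. Goldwasser et al. (2020) handle arbitrary test inputs by allowing abstention. Montasser et al. (2021) prove transductive bounds linear in the VC dimension. They also note the one-point reduction behind Proposition 1(1). Inductive bounds linear in the VC dimension are now known too (Montasser, 2026; Hanneke and Shaeiri, 2026), so those transductive bounds do not yield a separation.

**The Gaussian model.** Subtracting a posterior mean is the attack of Schmidt et al. (2018). Viewing attacks as transport maps follows Bhagoji et al. (2019) and Pydi and Jog (2019). Carmon et al. (2019) and Uesato et al. (2019) analyze self-training on clean unlabeled data, and Lemma 6 adapts their estimator.

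**Robust estimation.** Awasthi et al. (2019) and d'Orsi et al. (2020) study clustering and PCA when every entry is perturbed, including signal-erasing attacks and semidefinite defenses. Our condition on all subset averages is related to resilience (Steinhardt et al., 2018). Gaining a logarithm by thresholding is a familiar device in sparse PCA.

## B Proof of Theorem 2

We treat the minimax lower bounds first, then the defenders, and finally the maximin lower bound. Facts (G1)–(G4) are listed in Appendix E. Lemmas 1, 3, 4 and 5 hold for all $d$ and $\sigma$, without the assumption $n_0\ge1$.

### B.1 Minimax lower bounds

Let $A\ge1$ and $0<\kappa\le\epsilon$. Call a prior on $\mu$ *$(q,A,\kappa)$-admissible* if its coordinates split into independent blocks of size at most $q$, $\|\mu\|_\infty\le A$ almost surely, and $|\mathbb E\mu_j|\le\epsilon-\kappa$ for all $j$. Put $\theta=\kappa/(25qA^2)$.

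**Lemma 1 (Erasure).** *Draw $\mu$ from an admissible prior, and let $Z_i=\mu+\sigma g_i$ for $i\le N+k$, where $(N+k)A\le\theta\sigma^2/4$. Given the $Z_i$, one can move each of the last $k$ vectors by at most $\epsilon$ in $\ell_\infty$ so that the resulting sequence is within total variation $\eta$ of $(Z_1,\dots,Z_N,W_1,\dots,W_k)$. Here the $W_i$ are fresh independent $\mathcal N(0,\sigma^2I)$ vectors. One can take*

*(a) $\eta=2d\,e^{-\theta^2\sigma^2/(32(N+k))}$; or*

*(b) if $k=1$, $\eta=A\sqrt{q\rho}\,e^{-\theta^2\sigma^2/(64N)}+2d\,e^{-\theta^2\sigma^2/32}$, where the first term is $0$ for $N=0$.*

*Proof.* Regard the $Z_i$ as rows of a matrix. Within each block, read the entries row by row. For an entry $z=Z_{ij}$ with $i>N$, let $F$ be its conditional distribution function given the earlier entries of the block, and set $T=\sigma\Phi^{-1}(F(z))$. This is the transform of Rosenblatt (1952). Each $T$ is conditionally $\mathcal N(0,\sigma^2)$. Hence the outputs are independent of one another and of the first $N$ rows.

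We claim that $|z-T|\le\epsilon$ if $z$ and all column sums of the earlier entries of the block are at most $\theta\sigma^2$ in absolute value.

Suppose column $l$ has $N_l$ earlier entries, with sum $S_l$. Relative to the prior, the posterior of the block has density proportional to
$$\exp\Big(\sigma^{-2}\sum_l\big(S_l\mu_l-N_l\mu_l^2/2\big)\Big).$$
The exponent is at most $\frac98qA\theta$ in absolute value, so the normalized density lies in $[e^{-3qA\theta},e^{3qA\theta}]$. Let $M$ have the posterior law of $\mu_j$. Since $e^x-1\le2x$ on $[0,1]$,
$$|\mathbb EM|\le\epsilon-\kappa+6qA^2\theta.$$

Put $s=z-T$ and $h(v)=\Phi((z-v)/\sigma)$. Then $h(s)=\mathbb Eh(M)$, so $|s|\le A$ by monotonicity. On $[-A,A]$ we have $|(\log|h'|)'(v)|=|z-v|/\sigma^2\le2\theta$. The mean value theorem therefore gives
$$h(M)-h(s)=h'(s)(M-s)\chi,\qquad e^{-4A\theta}\le\chi\le e^{4A\theta}.$$
Taking expectations yields $\mathbb E[(M-s)\chi]=0$, and so
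$$|\mathbb EM-s|=|\mathbb E[(M-s)(1-\chi)]|\le16A^2\theta.$$
Thus $|s|\le\epsilon-\kappa+22qA^2\theta\le\epsilon$, which proves the claim.

(a) By (G3), except with probability $\eta$, all partial column sums are at most $\theta\sigma^2/2$ in absolute value. The claim then applies to every entry. Use the transform on this event, and do nothing otherwise.

(b) Call a block bad if one of its columns has $|\sum_{i\le N}Z_{ij}|>\theta\sigma^2/2$. The number $N_{\rm bad}$ of coordinates in bad blocks satisfies
$$\mathbb EN_{\rm bad}\le2qd\,e^{-\theta^2\sigma^2/(32N)}.$$
Transform only the good blocks. Given the first $N$ rows, the blocks are independent, and the good ones become exact noise. The remaining coordinates follow a mixture of laws $\mathcal N(v,\sigma^2I)$ with $\|v\|_2\le A\sqrt{N_{\rm bad}}$. By (G4), this mixture is within $A\sqrt{N_{\rm bad}}/(2\sigma)$ of noise. Jensen's inequality gives the first term of $\eta$.

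The move is legal if $\|Z_{N+1}\|_\infty\le\theta\sigma^2/2$. Otherwise do nothing, which costs the second term. □

Since $\rho\le\sigma^2$ and $d\le\sigma^4$, part (b) gives, for fixed $q,A,\kappa$ and large $\rho$,
$$N\le\frac{\theta^2\sigma^2}{256\log\rho}\quad\Longrightarrow\quad\eta=O(\rho^{-7/2}).\tag{1}$$

**Lemma 2.** *The lower bounds in Theorem 2(1) and 2(2) hold.*

*Proof.* For $p\in(0,1)$, let $B_p=\sqrt{b^2+(1-b^2)/p}$. Consider a vector with a fraction $p$ of entries equal to $B_p$ and the rest equal to $b$. Its mean square is $1$, and its average is $e_p=b+p(B_p-b)$. As $p\to0$ we have $e_p\to b$. At $p=(\epsilon_{\rm ss}-b)/(2\epsilon_{\rm ss})$ we have $B_p=b+2\epsilon_{\rm ss}$ and $e_p=\epsilon_{\rm ss}$.

So if $\epsilon>b$, there are $\kappa>0$ and a closed interval $I\subset(0,1)$ of positive length on which $e_p\le\epsilon-\kappa$. If $\epsilon>\epsilon_{\rm ss}$, we can also require $B_p\le b+2\epsilon$ on $I$.

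Choose $q$ so that $I$ contains fractions with denominators $q-1$ and $q$. For $d\ge q^2$, split the coordinates into blocks of these two sizes. Fill each block with an independent uniform permutation of the corresponding vector. This prior is supported on $\mathcal M_b$. It is admissible, with parameters depending only on $b$ and $\epsilon$.

*Classic game.* Apply Lemma 1(b) with $N=n$ to the vectors $Z_i=y_ix_i$, which are independent of the labels. The attacker sends $yZ'$, where $Z'$ is the perturbed last vector. If $Z'$ were fresh noise, $y$ would be independent of the defender's view. So the error averaged over the prior is at least $\frac12-\eta$, and (1) applies.

*Semi-supervised game.* Now $\|\mu-(b+\epsilon)\mathbf 1\|_\infty\le\epsilon$, so the attacker can send the batch
$$x_i'=y_i\big((b+\epsilon)\mathbf 1+\sigma g_i\big).\tag{2}$$
This batch is independent of $\mu$, $D$ and the fresh point. The classic bound therefore holds for every $m$. □

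### B.2 Maximin defenders

Let $\Delta=\epsilon_{\rm mm}-\epsilon>0$ and $a=\epsilon_{\rm mm}-b$, so that $\epsilon_{\rm mm}^2+a^2=1$. For $\mu\in\mathcal M_b$, put
$$u=\mu-\epsilon\mathbf 1,\qquad\bar u=\langle u,\mathbf 1\rangle/d,\qquad\omega=\|(u-a\mathbf 1)_+\|_2/\sqrt d.$$
Then $u\ge-a\mathbf 1$, and every attack satisfies
$$y_ix_i'\ge u+\sigma g_i.\tag{3}$$

**Lemma 3.** $2\epsilon_{\rm mm}\bar u+3\omega\ge\Delta$.

*Proof.* Since $\mu_j-\epsilon_{\rm mm}\ge-a$, we have $|\mu_j-\epsilon_{\rm mm}|\le a+(u_j-a)_+$. Expanding $\|\mu\|_2^2/d$ around $\epsilon_{\rm mm}\mathbf 1$ gives
$$1\le\epsilon_{\rm mm}^2+2\epsilon_{\rm mm}(\bar u-\Delta)+(a+\omega)^2.$$
Hence $2\epsilon_{\rm mm}\Delta\le2\epsilon_{\rm mm}\bar u+\omega(2a+\omega)$. Now use $2\epsilon_{\rm mm}\ge1$ and $a,\omega\le1$. □

**High-level structure.** By Lemma 3, $u$ has a positive average or substantial mass above $a$. It has no mass below $-a$. We turn this asymmetry into an odd, monotone score. Monotonicity handles all attacks at once through (3). Oddness makes a set of wrongly labeled points receive a negative score.

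**Detailed description.** Given $t>0$, set
$$p=Q(t),\qquad\Lambda=\frac{\Delta^2p\rho}{1024},\qquad k=\Big\lceil\max\Big\{\frac{288\sigma^2}{\Delta^2t^2},\,me^{-\Lambda}\Big\}\Big\rceil,\qquad s=\frac{\sigma}{\sqrt k}.$$
Define
$$H(v)=\|(v-(a+ts)\mathbf 1)_+\|_2,\qquad\Psi(v)=2\epsilon_{\rm mm}\sqrt{p/d}\,\langle v,\mathbf 1\rangle+3H(v)-3H(-v).$$
The function $\Psi$ is odd, nondecreasing in each coordinate, and $8$-Lipschitz. Call $\hat y\in\{\pm1\}^m$ *valid* if
$$\Psi\Big(\frac1k\sum_{i\in S}\hat y_ix_i'\Big)>0\quad\text{for every }S\subseteq[m]\text{ with }|S|=k.$$
The defender outputs a valid labeling if one exists, and an arbitrary labeling otherwise.

**Lemma 4.** *This defender has expected error at most $\dfrac{288\sigma^2}{\Delta^2t^2m}+4e^{-\Lambda}$.*

*Proof.* The bound is trivial unless $\Lambda>1$ and $k\le m$. Let $g\sim\mathcal N(0,I_d)$.

Restricting coordinate $j$ to the event $g_j\ge t$ shows that $\mathbb EH(u+sg)^2\ge p\omega^2d$. The variance of $H(u+sg)$ is at most $s^2$ by (G1), so
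$$\mathbb EH(u+sg)\ge\omega\sqrt{pd}-s.$$
The inequality $Q(t+x)\le pe^{-tx}$ for $x\ge0$ gives $\mathbb E(g_1-t)_+^2\le2p/t^2$. Since $-u\le a\mathbf 1$,
$$\mathbb EH(-u-sg)\le(s/t)\sqrt{2pd}.$$
By Lemma 3,
$$\mathbb E\Psi(u+sg)\ge\sqrt{pd}\,\big(\Delta-3\sqrt2\,s/t\big)-3s\ge\tfrac12\Delta\sqrt{pd}.$$
The last step uses $3\sqrt2\,s/t\le\Delta/4$ and $\Delta\sqrt{pd}=32\sigma\sqrt\Lambda\ge32s$. By (G1),
$$\Pr[\Psi(u+sg)\le0]\le\exp\Big(-\frac{\Delta^2pd}{512s^2}\Big)=e^{-2k\Lambda}.$$

There are at most $(em/k)^k\le e^{k(1+\Lambda)}$ sets $S$ of size $k$. So, except with probability $e^{1-\Lambda}$, all of them satisfy $\Psi(u+\frac\sigma k\sum_{i\in S}g_i)>0$. On this event, (3) and monotonicity show that the true labeling is valid under every attack.

Two valid labelings cannot disagree on $k$ points, because their averages over those points would be opposite and $\Psi$ is odd. The expected error is therefore at most $(k-1)/m+e^{1-\Lambda}$, which gives the stated bound. □

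If predictions must come from a model, give coinciding points their majority label. Permuting labels among coinciding points preserves validity. Averaging over these permutations shows that the bound at most doubles.

Take $t=1$ and $t=\sqrt{(\log\rho)/2}$. The second choice has $Q(t)\ge\rho^{-1/2}$ for large $\rho$. This proves the displayed bound in Theorem 2(3).

**An efficient, attack-agnostic defender.** For a matrix $B$, let $\varphi(B)=\min\{\|J\|_{\rm op}:J\le B\}$. Let $B^\pm$ have rows $\pm x_i'+a\mathbf 1$, and let $\zeta=(\sigma^2/m+1/\rho)^{1/2}$. Solve the two semidefinite programs
$$w^\pm=\arg\min_{w\in[0,1]^m}\ \|\mathbf 1-w\|_2^2+\frac{\varphi(\operatorname{diag}(w)B^\pm)^2}{\zeta d}.$$
Label point $i$ by the first rule that applies:

1. If $w_i^+<\frac12$, predict $-1$.
2. If $w_i^-<\frac12$, predict $+1$.
3. Otherwise predict $\operatorname{sgn}\langle x_i',\mathbf 1\rangle$.

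This procedure uses only $b$, $\sigma$ and $U$.

**Lemma 5.** *Its expected error is $O(\zeta/\Delta^2)$.*

*Proof.* We may assume $\zeta\le1$. Let $G$ have rows $g_i$, and put $\tau=\sigma\|G\|_{\rm op}$. By (G1) and (G2), $\mathbb E\tau^2\le3\sigma^2(m+d)=3\zeta^2md$. Write $w=w^+$, and let $J$ attain $\varphi(\operatorname{diag}(w)B^+)$.

By (3), a row with $y_i=1$ satisfies $B_i^+\ge\sigma g_i$. On all such rows, replace $w_i$ by $1$ and $J_i$ by $\sigma g_i$. The result is feasible, and $\|J\|_{\rm op}^2$ grows by at most $\tau^2$. Optimality gives
$$\sum_{y_i=1}(1-w_i)^2\le\frac{\tau^2}{\zeta d}.$$
So rule 1 makes at most $12\zeta m$ mistakes in expectation. By symmetry, so does rule 2.

Suppose $\bar u\ge\Delta/4$. Rule 3 can err on point $i$ only if $\langle u+\sigma g_i,\mathbf 1\rangle\le0$. This has probability at most $Q(\Delta\sqrt\rho/4)=O(\zeta/\Delta^2)$.

Otherwise $\omega\ge\Delta/6$ by Lemma 3. Comparing $w$ with the indicator of the positive rows gives $\|J\|_{\rm op}^2\le\zeta dm+\tau^2$. Let $v\ge0$ be the unit vector along $(u-a\mathbf 1)_+$. If $y_i=-1$, then (3) gives
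$$(Jv)_i\le-w_i\big(\omega\sqrt d+\sigma(Gv)_i\big),$$
so $w_i\omega\sqrt d\le|(Jv)_i|+\sigma|(Gv)_i|$. Hence
$$\mathbb E\sum_{y_i=-1}w_i^2\le\frac{2(\zeta dm+2\mathbb E\tau^2)}{\omega^2d}=O(\zeta m/\Delta^2).$$
A point reaches rule 3 only if $w_i\ge\frac12$, so in expectation $O(\zeta m/\Delta^2)$ negative points reach it. The same argument with $w^-$ covers the positive points. □

Solving the programs to additive accuracy $\zeta m$ changes only the constants in this proof. The defender therefore runs in polynomial time.

### B.3 Minimax defenders

If $\epsilon<b$, the model $\operatorname{sgn}\langle x,\mathbf 1\rangle$ has robust error at most $Q((b-\epsilon)\sqrt\rho)$. This completes Theorem 2(1). The next lemma, together with Lemma 4 at $t=1$, completes Theorem 2(2).

**Lemma 6 (Self-training).** *Suppose that $\mathcal M=\mathcal M_b$ and $\epsilon<\epsilon_{\rm ss}$, or that $\mathcal M$ is arbitrary and $\epsilon<1/\sqrt2$. Then*
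$$R_{\rm ss}(n,m)\le C\big(R_{\rm mm}(n,m)+\sigma^2/m+e^{-c\rho}\big).$$

*Proof.* In the second case put $b=0$. Let $\gamma=1+b^2-2\epsilon^2>0$, and choose $\beta\in(0,1)$ with $(\epsilon+\beta)^2\le\epsilon^2+\gamma/2$. We may assume that $\rho^{-1/2}$ and $\sigma/\sqrt m$ are at most $\beta/6$, since otherwise the bound holds for large $C$.

Run a maximin defender to obtain labels $\hat y_i$, and let $f$ be their error fraction. The average $v=\frac1m\sum_i\hat y_ix_i'$ can be written as
$$v=\mu+\nu+r,\qquad\|\nu\|_\infty\le\epsilon,\qquad\|r\|_2\le2f\sqrt d+\sigma\|G\|_{\rm op}/\sqrt m.$$
Except with probability $4\mathbb Ef/\beta+e^{-\beta^2\rho/72}$, we have $f\le\beta/4$ and $\|G\|_{\rm op}\le\sqrt m+\sqrt d+\beta\sqrt\rho/6$. On this event $\|r\|_2\le\beta\sqrt d$.

Set $w_j=\max\{v_j,b+\epsilon\}$ in the first case, and $w=v$ in the second. In both cases $|w_j-\mu_j|\le\epsilon+|r_j|$ and $(|w_j|-\epsilon)^2\ge b^2$. Thus $\|w-\mu\|_2\le(\epsilon+\beta)\sqrt d$, and
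$$2\big(\langle w,\mu\rangle-\epsilon\|w\|_1\big)=d-\|w-\mu\|_2^2-\epsilon^2d+\sum_j(|w_j|-\epsilon)^2\ge\gamma d/2.$$
Since $\|w\|_2\le3\sqrt d$, the model $\operatorname{sgn}\langle w,x\rangle$ has robust error
$$Q\Big(\frac{\langle w,\mu\rangle-\epsilon\|w\|_1}{\sigma\|w\|_2}\Big)\le Q(\gamma\sqrt\rho/12).\qquad\square$$

### B.4 The maximin lower bound

**Lemma 7 (Symmetrization).** *Let $w\in\mathbb R^d$ have independent coordinates with a fixed common density, with $\mathbb Ew_j^2=1$ and $\mathbb Ew_j^4<\infty$. Put $\mu=\sqrt d\,w/\|w\|_2$. Let $n=o(\sigma^2)$, and fix $\epsilon'<\epsilon$. Suppose a function $\xi=\xi(w,D)$ has the following properties when $D\sim P_w^n$:*

* *$\xi$ is independent of $D$ and has the same law as $-\xi$.*
* *With probability $1-o(1)$, we have $\mu\in\mathcal M$ and $\|\xi-w\|_\infty\le\epsilon'$.*

*Then $R_{\rm mm}(n,m)\ge\frac12-o(1)$, uniformly in $m$.*

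*Proof.* We have $\mathbb E\|\mu-w\|_2^2=\mathbb E(\|w\|_2-\sqrt d)^2\le\operatorname{Var}(w_1^2)$. By (G4), drawing $D$ from $P_\mu^n$ instead of $P_w^n$ changes the law of $(w,D)$ by $O(\sqrt n/\sigma)=o(1)$ in total variation. Also,
$$\|\mu-w\|_\infty=\|\mu-w\|_2\,\|w\|_\infty/\|w\|_2\to0\quad\text{in probability}.$$
So in the game with mean $\mu$, the attack $x_i'=y_i(\xi+\sigma g_i)$ is legal with probability $1-o(1)$.

When $D\sim P_w^n$, negating $\xi$, all $g_i$ and all $y_i$ preserves their joint law with $D$. It fixes $(D,U)$ and reverses every test label. Every defender then has expected error exactly $\frac12$. Passing to $P_\mu^n$ and discarding the exceptional events costs $o(1)$. Finally, fix a value of $w$ with $\mu\in\mathcal M$ for which the loss is at least its average. □

Now let $\epsilon>\epsilon_{\rm mm}$, and choose $\alpha\in(\epsilon_{\rm mm},\epsilon)$. Since $\alpha^2+(\alpha-b)^2>1$, there is an $h$ with $\sqrt{1-\alpha^2}<h<\alpha-b$. Choose a density $f$ on $[\alpha-h,\alpha+h]$ that is symmetric about $\alpha$, is bounded below by a positive constant, and has variance $1-\alpha^2$. This is possible because $0<1-\alpha^2<h^2$.

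Draw the $w_j$ from $f$. As $\alpha-h>b$, we have $\mu\in\mathcal M_b$ with probability $1-o(1)$. Let $F$ be the distribution function of $f$, and let $F_j$ be that of $w_j$ given $D\sim P_w^n$. Put
$$\xi_j=F^{-1}(F_j(w_j))-\alpha.$$
Given $D$, the variables $F_j(w_j)$ are independent and uniform. So $\xi$ is symmetric and independent of $D$.

Let $S=\sum_{(x,y)\in D}yx$. With probability at least $1-2/d$, we have $\|S\|_\infty\le2n+2\sigma\sqrt{n\log d}$. The posterior density of $w_j$ is proportional to $f(v)\exp((S_jv-nv^2/2)/\sigma^2)$. For $n\le c\sigma^2/\log d$, the exponent is $O(\sqrt c)$, so $\|F_j-F\|_\infty=O(\sqrt c)$. Since $F^{-1}$ is Lipschitz, $\|\xi-w\|_\infty\le\alpha+O(\sqrt c)$. For small $c$, Lemma 7 applies. This completes the proof of Theorem 2. □

## C Proof of Theorem 1

**Large radii.** Let $\epsilon>1/\sqrt2$. At $b=\sqrt{2\epsilon^2-1}$ we have $\epsilon_{\rm ss}=\epsilon<\epsilon_{\rm mm}$. A slightly smaller $b$ gives $\epsilon_{\rm ss}<\epsilon<\epsilon_{\rm mm}$. Apply Theorem 2 with $m$ a large multiple of $\sigma^2/(\delta\log\rho)$. For the efficient defender, take a large multiple of $\sigma^2/\delta^2$.

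**Small radii.** Let $\epsilon\le1/\sqrt2$. We embed the instance with $b=\frac12$ and radius $\frac56$, which lies between its $\epsilon_{\rm ss}$ and $\epsilon_{\rm mm}$. For a large absolute constant $C_1$, put
$$\lambda=\frac{6\epsilon}5<1,\qquad\ell=\Big\lceil\frac{C_1}{\delta\epsilon^4}\Big\rceil,\qquad d'=\Big\lfloor\frac d{2\ell}\Big\rfloor,\qquad m=\Big\lfloor\frac{10^{-7}\epsilon^2\sigma^2}{\log\rho}\Big\rfloor.$$
Split the first $\ell d'$ coordinates into $d'$ groups of size $\ell$, and call the remaining coordinates padding. Let $\mathcal M$ consist of the following vectors.

* On group $j$, every coordinate equals $\lambda\mu_j'$, where $\mu'$ belongs to $\mathcal M_{1/2}$ in dimension $d'$.
* Every padding coordinate equals $\pm r$, where $r^2=(d-\lambda^2\ell d')/(d-\ell d')\in[1,2]$.

Then $\mathcal M\subseteq\mathbb S$. Averaging each group and dividing by $\lambda$ gives a reduced Gaussian model with mean $\mu'$, attack radius $\frac56$, and
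$$\sigma'^2=\frac{\sigma^2}{\ell\lambda^2}\asymp\frac{\delta\epsilon^2\sigma^2}{C_1},\qquad\rho'=\frac{d'}{\sigma'^2}\in[\lambda^2\rho/4,\ \rho].$$
For large $\rho$ we have $\log\rho'\ge\frac12\log\rho$.

*Part 1.* Draw $\mu'$ from the prior of Lemma 2, and draw the padding signs independently and uniformly. On the batch, perform attack (2) in the reduced model by shifting all coordinates of a group equally. Leave the padding unchanged. We may also reveal the batch labels to the defender.

Apart from independent noise, the defender then has $n$ observations of $\mu'$ and $n+m$ observations of the padding. These two experiments are independent. We attack the fresh point by applying Lemma 1(b) to each.

Let $n\le c_0\delta\epsilon^2\sigma^2/\log\rho$, with $c_0$ small in terms of $C_1$. The padding prior is $(1,\sqrt2,\epsilon)$-admissible, so it has $\theta=\epsilon/50$, and $N=n+m$ satisfies the condition in (1). In the reduced model, $\theta$ is an absolute constant and $n\le\theta^2\sigma'^2/(256\log\rho')$. The two total variation costs sum to
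$$O(\rho^{-7/2})+O(\rho'^{-7/2})+2d\,e^{-\Omega(\sigma'^2)}\le\rho^{-3}\tag{4}$$
for large $\rho$.

The deviations from the group averages are independent Gaussian noise. Combining them with noise in the group averages and in the padding gives exactly $\mathcal N(0,\sigma^2I_d)$. As in Lemma 2, the error is at least $\frac12-\rho^{-3}$.

*Part 2.* Apply Lemma 4 in the reduced model, with $t=\sqrt{(\log\rho')/2}$. The error is
$$O\Big(\frac{\sigma'^2}{m\log\rho'}\Big)+4e^{-\Omega(\sqrt{\rho'})}=O(\delta/C_1)+4e^{-\Omega(\sqrt{\rho'})}.$$
This is at most $\delta$ once $C_1$, and then $\rho$, is large.

For an efficient defender, multiply $\ell$ by $\lceil\delta^{-1}\log\rho\rceil$ and divide the bound on $n$ by the same factor. Then $\sigma'^2/m=O(\delta^2/C_1)$, so Lemma 5 gives part 2. Inequality (4) still holds because $\sigma'^2=\Omega(\sigma^2/\log\rho)$. □

## D Proofs of the propositions

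### D.1 Proof of Proposition 1

(1) The first inequality holds because the defender can ignore $U$. For the second, take a maximin defender $\Gamma$. Let $F(z)$ be the more likely label that $\Gamma(D,\{z\})$ assigns to $z$. This model is learned from $D$ alone. A maximin attacker knows $D$ and $\Gamma$, so it can run any attack on $F$. Whenever that attack succeeds, $\Gamma$ errs with probability at least $\frac12$.

(2) Apply Lemma 7 with $w\sim\mathcal N(0,I_d)$ and $\xi=w-\mathbb E[w\mid D]$. When $D\sim P_w^n$, this residual is a centered Gaussian independent of $D$. Each coordinate of $\mathbb E[w\mid D]$ has law $\mathcal N(0,n/(n+\sigma^2))$. Hence
$$\Pr[\|\xi-w\|_\infty>\epsilon/2]\le2d\,e^{-\epsilon^2\sigma^2/(8n)}\le2/d.\qquad\square$$

### D.2 Proof of Proposition 2

(1) Let $w=\frac1n\sum_iy_ix_i$ and $\beta=(1-\epsilon)/4$. By Markov's inequality, $\|w-\mu\|_2\le\beta\sqrt d$ except with probability $\sigma^2/(\beta^2n)$. On this event $\langle w,\mu\rangle-\epsilon\|w\|_1\ge(1-\epsilon)d/2$ and $\|w\|_2\le2\sqrt d$. The robust error of $\operatorname{sgn}\langle w,x\rangle$ is then at most $Q(\beta\sqrt\rho)$.

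(2) This is the second case of Lemma 6.

(3) Use the prior of Lemma 2. Let $c_1=\theta^2/128$, $n\le c_1\sigma^2/\log d$, and $k=\min\{m,\lfloor c_1\sigma^2/\log d\rfloor\}$. Apply attack (2) to $m-k$ test points, which makes them independent of everything else. Apply Lemma 1(a), with $N=n$, to the other $k$ points. Then $\eta\le2/d$, so the expected error is at least $\frac km(\frac12-\frac2d)$. □

## E Tools

We use the following standard facts (see Boucheron et al., 2013; Vershynin, 2018).

**(G1)** If $f$ is $L$-Lipschitz and $g$ is a standard Gaussian vector, then $\operatorname{Var}f(g)\le L^2$. Each of the events $f(g)\ge\mathbb Ef(g)+r$ and $f(g)\le\mathbb Ef(g)-r$ has probability at most $e^{-r^2/(2L^2)}$.

**(G2)** An $m\times d$ standard Gaussian matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt m+\sqrt d$. The operator norm is $1$-Lipschitz in the entries.

**(G3)** For independent standard normal variables, $\Pr[\max_{l\le N}|g_1+\dots+g_l|>r]\le2e^{-r^2/(2N)}$.

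**(G4)** The total variation distance between $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ is at most $\|v-v'\|_2/(2\sigma)$.
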